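\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Vol}{V_{\mathrm{ol}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Several Prying Pedestrians: Minimum-Time Evasion\\ from Small or Non-Blocking Teams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The prying pedestrian surveillance-evasion game is extended from one pursuer in the plane to $N$ identical agile pursuers in $\R^d$. All of them start within range of a faster, turn-limited evader, which must get out of range of every one. The team can imitate a single virtual pursuer that flies in one extra dimension, starting above a weighted mean of the team at a height equal to its standard deviation. A surveillance time for this virtual pursuer is constructed explicitly, and its maximum over the weights is proved to be the value of the game in two cases. The first is $N\le d-1$, with no further restriction on the speed ratio or the initial state. It includes the original game and the two-pursuer game in three dimensions. In the second case $N$ is arbitrary, and the convex hull of the team avoids both the ray ahead of the evader and an explicit lens. The lens is empty when the evader is at least twice as fast as the pursuers. In this case $d$ pursuers do as well as the whole team. Inside the lens, the published single-pursuer trajectories are shown to overestimate the closed-loop value. For general teams only lower and upper bounds are obtained, and examples show that neither is always exact.
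\end{abstract}

\section{Introduction}

Agile vehicles such as drones are often deployed in groups, and a target escapes a group only when every member has lost it. Braun, Molloy and Shames \cite{BMS} modeled the encounter with one such vehicle as the \emph{prying pedestrian} game. An agile pursuer tries to stay within a fixed range of a faster evader with a bounded turn rate, and the payoff is the escape time. They left the game with several pursuers as future work.

Surveillance-evasion games go back to Dobbie \cite{Dobbie} and to Lewin and Breakwell \cite{LB}, who placed the turn limit on the pursuer. A turn-limited evader and a stationary pursuer were treated in \cite{MS}. For a moving pursuer, \cite[Theorems 1--3]{BMS} use the necessary conditions of Isaacs \cite{Isaacs} to construct three families of trajectories, labeled (A), (B) and (C). The last family appears only when the pursuer has more than half the evader's speed. Feedback implementations were studied numerically in \cite{BMBS}.

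The closest work concerns two pursuers in the plane. Braun, Coutinho, Molloy and Shames \cite{BCMS} give partial solutions when the pursuers are static or share a speed of at most half the evader's. They treat a moving pursuer by replacing it with the disk it can reach. Rubio and Ruiz \cite{RR} prove that the resulting reachable-disk time is the value, in every state, when the evader has no turn limit. This time is always an upper bound. The difficulty is to find one team strategy that answers every maneuver of the evader, including feints.

The contribution of this paper is a reduction of the team to one virtual pursuer in an extra dimension, which gives exact values for any number of pursuers. We consider $N$ identical pursuers in $\R^d$, $d\ge2$. Unlike \cite{BCMS,RR}, we assume that all of them start within range. Theorem~\ref{thm:main} gives an explicit lower bound on the value in every such state, and proves that it is the value in two cases:
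\begin{enumerate}
\item[(i)] $N\le d-1$, for every speed ratio below one and every such state;
\item[(ii)] $N$ is arbitrary, the team does not block the evader's line of travel, and its convex hull avoids a lens that is empty for speed ratios up to $1/2$.
\end{enumerate}
The strategies of both sides are constructed and verified against all opposing behavior.

For $d=2$ and $N=1$, case (i) confirms families (A) and (B) of \cite{BMS} and replaces family (C), on which an evader that watches the pursuer can do strictly better. For two pursuers in the plane with the speeds of \cite{BCMS}, case (ii) covers three quarters of the states in which both start within range. We do not determine the value when $N\ge d$ and (ii) fails. We do show that the reachable-disk time can then be too large, at every speed ratio in $(0,1)$. Hence the theorem of \cite{RR} does not extend to a turn-limited evader.

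Section~\ref{sec:problem} poses the game and Section~\ref{sec:solution} solves it in the two cases above. Section~\ref{sec:analysis} discusses special cases and the limits of the solution, and Section~\ref{sec:conclusion} concludes. Three auxiliary proofs are in the appendix.

\emph{Notation:} The Euclidean norm and inner product are $|\cdot|$ and $p\cdot q$. The set of probability vectors in $\R^N$ is $\Delta$. We identify $\R^d$ with $\R^d\times\{0\}\subset\R^{d+1}$ and call the last coordinate the height.

\section{Problem Formulation}\label{sec:problem}

Let the evader have speed $v_e$ and maximum turn rate $\omega_e$, and let the pursuers have maximum speed $v_p$. We measure time in units of $1/\omega_e$ and length in units of $v_e/\omega_e$, and put $\nu=v_p/v_e$. The evader's position $E\in\R^d$ and heading $e$, and the pursuers' positions $P_1,\dots,P_N\in\R^d$, are Lipschitz functions with
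\begin{equation}\label{eq:dyn}
\dot E=e,\qquad |e|=1,\qquad |\dot e|\le1,\qquad |\dot P_i|\le\nu .
\end{equation}
Initially $E(0)=0$, $e(0)=e_0$ and $P_i(0)=P_i^0$, where $|P_i^0|\le\rho$ for all $i$ and $\rho>0$ is the surveillance range. The escape time is
\[
T_{\mathrm{esc}}=\inf\{t\ge0:\ |E(t)-P_i(t)|>\rho\text{ for all }i\}.
\]
Pursuers of constant speed, as in \cite{BMS}, are discussed in Remark~\ref{rem:speed}.

\subsection{Evader-Centric Coordinates}

We call the line $\R e_0$ the \emph{axis}, and $\{ye_0:y>0\}$ the \emph{forward ray}. Any $Q\in\R^d$ can be written as $Q=xn+ye_0$ with $x\ge0$ and a unit vector $n\perp e_0$. We identify $Q$ with $(x,y)$ in the plane spanned by $n$ and $e_0$. In this plane let
\[
c(t)=(\cos t-1,\sin t),\qquad \tau(t)=(-\sin t,\cos t),\qquad m(t)=(\cos t,\sin t).
\]
These are the position, heading and outward normal of an evader that turns away from $Q$ at the full rate. The path that turns until time $s\ge0$ and then goes straight is
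\[
\gamma_s(t)=c(t)\quad(t\le s),\qquad \gamma_s(t)=c(s)+(t-s)\tau(s)\quad(t\ge s).
\]
Define
\begin{equation}\label{eq:lphi}
\ell=\sqrt{x^2+y^2+2x},\qquad \varphi=2\arctan\frac{\ell+y}{x+2}\in[0,\pi).
\end{equation}
Substitution gives $Q=c(\varphi)-\ell\tau(\varphi)$. Thus $Q$ is directly behind the evader, at distance $\ell$, after a turn of duration $\varphi$. This is the tangent construction of \cite[Section III]{BCMS}. We have $\ell\ge\tan(\varphi/2)$, with equality on the forward ray. Also, $\varphi=0$ exactly when $x=0$ and $y\le0$.

\begin{definition}[Lens and blocking]
The \emph{lens} is $\Lambda=\{Q\in\R^d:\ell<\nu\varphi\}$. The team is \emph{non-blocking} if the convex hull of the $P_i^0$ either misses the forward ray or lies in a closed half-space whose boundary contains the axis.
\end{definition}

Since $\tan(\varphi/2)\ge\varphi/2$, the lens is empty for $\nu\le1/2$ (cf.\ \cite[Lemma 1]{BCMS}). For $\nu>1/2$ it contains an initial segment of the forward ray.

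\subsection{Games of Kind and Degree}

The game of kind does not depend on $N$. If $\nu\ge1$, one pursuer keeps the evader in range by copying its velocity. If $\nu<1$, an evader that goes straight escapes by time $2\rho/(1-\nu)$.

\begin{problem}[Game of degree]\label{prob}
Let $0\le\nu<1$ and $|P_i^0|\le\rho$ for all $i$. A team strategy assigns pursuer paths to each evader path and is nonanticipative \cite{EK}: the pursuer paths on $[0,t]$ depend only on the evader path on $[0,t]$. Find the value
\[
V=\sup_{\text{team strategies}}\ \inf_{\text{evader paths}}T_{\mathrm{esc}} .
\]
\end{problem}

Our evader strategies observe the pursuers at finitely many instants and follow a fixed path in between. Such a strategy can be played, interval by interval, against any team strategy. Any escape time that it guarantees is therefore an upper bound on $V$. In particular $V\le\Vol$, where
\[
\Vol=\inf\{t\ge0:\text{ some evader path has }|E(t)-P_i^0|>\rho+\nu t\text{ for all }i\}
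\]
is the open-loop, or reachable-disk, time.

\section{Game of Degree Solution}\label{sec:solution}

We first show that a suitable path of one virtual pursuer, against one path of the evader, yields a strategy for the whole team. We then construct such paths and matching evader strategies.

\subsection{Preparatory Results and Definitions}

For $\lambda\in\Delta$, the \emph{virtual pursuer} starts at
\[
A_\lambda=(Q_\lambda,h_\lambda)\in\R^{d+1},\qquad Q_\lambda=\sum_i\lambda_iP_i^0,\qquad h_\lambda=\Big(\sum_i\lambda_i|P_i^0-Q_\lambda|^2\Big)^{1/2}.
\]
The parallel-axis identity reads
\begin{equation}\label{eq:id}
|z-A_\lambda|^2=\sum_i\lambda_i|z-P_i^0|^2\qquad\text{for all }z\in\R^d .
\end{equation}
Taking $z=0$ gives $|A_\lambda|\le\rho$. The next lemma uses reflection in a bisecting hyperplane, a classical device in equal-speed pursuit (see, e.g., \cite{KR}). Here the point being mirrored is the virtual pursuer.

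\begin{lemma}[Imitation of the virtual pursuer]\label{lem:fold}
For each $\lambda\in\Delta$ there are $1$-Lipschitz maps $F_i:\R^{d+1}\to\R^d$ with $F_i(A_\lambda)=P_i^0$ and
\[
\min_i|z-F_i(A)|\le|z-A|\qquad\text{for all }z\in\R^d,\ A\in\R^{d+1}.
\]
\end{lemma}

\begin{proof}
Let $\Omega_i$ be the set of points of $\R^{d+1}$ that are at least as close to $P_i^0$ as to $A_\lambda$. It is a closed half-space, or the whole space. Consider the map that fixes $\Omega_i$ and reflects its complement in $\partial\Omega_i$. It is $1$-Lipschitz and sends $A_\lambda$ to $P_i^0$. Let $F_i$ be this map followed by orthogonal projection onto $\R^d$. By \eqref{eq:id}, each $z\in\R^d$ belongs to some $\Omega_i$. For that index, $|z-F_i(A)|=|F_i(z)-F_i(A)|\le|z-A|$.
\end{proof}

A \emph{play} on $[0,T]$ consists of an evader path $\gamma_s$ and a path $A(t)=(Q(t),h(t))\in\R^2\times\R$ whose velocity $w$ satisfies $|w|\le\nu$. Let $(x,y)$ and $(w_x,w_y)$ be the components of $Q-\gamma_s$ and $\dot Q$ in the frame $(m,\tau)$, which is frozen after time $s$. With $u=1$ before time $s$ and $u=0$ afterwards,
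\begin{equation}\label{eq:rel}
\dot x=uy+w_x,\qquad \dot y=-ux-1+w_y .
\end{equation}
On any interval where $w$ is constant, $q=\frac12|A-\gamma_s|^2$ satisfies
\begin{equation}\label{eq:convex}
\ddot q=|w-\dot\gamma_s|^2+ux\ge(1-\nu)^2+ux .
\end{equation}

\begin{definition}[Safe play]
A play is \emph{safe} if, on $[0,T]$, we have $|A-\gamma_s|\le\rho$ throughout, $x\ge0$ for $t\le s$, and $x=0$, $y\le0$ for $t>s$.
\end{definition}

We turn a safe play into a strategy by keeping the virtual pursuer in a moving convex set, in the spirit of the stable bridges of \cite{KS}. We use the following theorem of Moreau \cite{Moreau}. Let $C(t)\subset\R^d$, $0\le t\le T$, be nonempty, closed and convex, and let $f\ge0$ be integrable. Suppose that for $t<t'$ every point of $C(t)$ is within distance $\int_t^{t'}f$ of $C(t')$. Then from each point of $C(0)$ there is a unique absolutely continuous path $\tilde Q(t)\in C(t)$ such that $-\dd\tilde Q/\dd t$ lies almost everywhere in the normal cone of $C(t)$ at $\tilde Q(t)$. Its speed is at most $f$.

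\begin{lemma}[A safe play answers every evader]\label{lem:track}
Suppose that a safe play of duration $T$ starts at $A\in\R^{d+1}$. Then a virtual pursuer starting at $A$, with speed at most $\nu$, has a nonanticipative strategy whose path $\tilde A$ satisfies
\[
|\tilde A(t)-E(t)|\le|A(t)-\gamma_s(t)|\le\rho,\qquad 0\le t\le T,
\]
for every evader path in $\R^d$.
\end{lemma}

\begin{proof}
In the given play write $(x,y)=r(\sin\theta,\cos\theta)$ with $r\ge0$ and $\theta\in[0,\pi]$. For an arbitrary evader path define the cap
\[
C(t)=\{E(t)+\xi:\ \xi\in\R^d,\ |\xi|\le r(t),\ \xi\cdot e(t)\ge y(t)\}.
\]
Fix a unit vector $p$, and let $\psi(t)\in[0,\pi]$ be its angle with $e(t)$. The function $\psi$ is $1$-Lipschitz. The support function of $C(t)$ in direction $p$ is
\[
S(t)=p\cdot E+r\cos\big(\max\{\psi-\theta,0\}\big)=p\cdot E+\max_{\psi\le\psi'\le\pi}(x\sin\psi'+y\cos\psi'),
\]
which is Lipschitz in $t$. Put $f=(w_x^2+w_y^2)^{1/2}$. We claim that $\dot S\ge-f$ almost everywhere.

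If $r>0$ and $\psi<\theta$, then $S=p\cdot E+r$ at nearby times. By \eqref{eq:rel}, $\dot S\ge\cos\psi-\cos\theta-f\ge-f$. Otherwise the lower bound $S\ge p\cdot E+x\sin\psi+y\cos\psi$, valid at all times, is an equality at the time considered. The two sides then have equal derivatives wherever both exist, and \eqref{eq:rel} gives
\[
\dot S=w_x\sin\psi+w_y\cos\psi+(u-\dot\psi)\,r\sin(\psi-\theta).
\]
The last term is nonnegative if $u=1$. It vanishes if $u=0$, because then $r=0$ or $\theta=\psi=\pi$. This proves the claim.

Integrating the claim for every $p$ shows that $C$ satisfies the hypothesis of Moreau's theorem. The horizontal part of $A$ lies in $C(0)$. Let $\tilde Q$ be the path that starts there, and put $\tilde A=(\tilde Q,h)$. Its speed is at most $(f^2+\dot h^2)^{1/2}\le\nu$, and $|\tilde A-E|^2\le r^2+h^2$. Uniqueness of $\tilde Q$ makes the strategy nonanticipative.
\end{proof}

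\subsection{Candidate Solutions with Straight-Line Pursuit}

Fix $A=(Q,h)$ with $h\ge0$ and $|A|\le\rho$, and let $(x_0,y_0)$ be the coordinates of $Q$. The lateral coordinate of the fixed point $Q$, as seen by the turning evader, is
\begin{equation}\label{eq:g}
g(t)=(Q-c(t))\cdot m(t)=(x_0+1)\cos t+y_0\sin t-1=\sin(\varphi-t)\Big(\ell-\tan\frac{\varphi-t}{2}\Big).
\end{equation}
It is positive on $(0,\varphi)$ and negative on $(\varphi,\pi)$. Hence the function
\begin{equation}\label{eq:res}
t\mapsto|\gamma_\varphi(t)-A|^2-(\rho+\nu t)^2
\end{equation}
has second derivative at least $2(1-\nu^2)$ for $t\geq 0$. It is nonpositive at $t=0$. Let $U(A)$ be its largest zero in $[0,\infty)$, and note that any positive zero equals $U(A)$.

The \emph{direct play} from $A$ has duration $T=U(A)$. The evader follows $\gamma_\varphi$, and the virtual pursuer moves at speed $\nu$ straight toward the \emph{aim point} $z=\gamma_\varphi(T)$. The final distance between them is $\rho$.

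\begin{lemma}\label{lem:direct}
The direct play is safe if its horizontal speed $a=\nu|z-Q|/(\rho+\nu T)$ satisfies $a\varphi\le\ell$. In particular it is safe if $Q\notin\Lambda$.
\end{lemma}

\begin{proof}
Assume $T>0$. For $\varphi\le t\le T$ we have $x=0$ and $y=-(\ell-a\varphi)-(1-a)(t-\varphi)\le0$.

Now suppose $\varphi>0$ and put $s=\min\{\varphi,T\}$. Write $c(s)-Q=l\tau(\psi)$ with $l>0$. This vector has negative first component and $g(s)\ge0$, so we can take $s\le\psi<\pi$. We have $l\ge as$: by hypothesis if $s=\varphi$, and by the definition of $a$ if $s=T$. Since $Q(t)=c(s)-(l-at)\tau(\psi)$,
\[
x(t)=(l-at)\sin(\psi-t)-1+\cos(s-t),\qquad 0\le t<s .
\]
With $\delta=\psi-s$, this can be written as
\[
\frac{x(t)}{\sin(\psi-t)}=l-at+\sin\delta-\sin^2\frac\delta2\,\cot\frac{\psi-t}2-\cos^2\frac\delta2\,\tan\frac{\psi-t}2 .
\]
The right-hand side is concave in $t$. It is nonnegative at $t=0$ and tends to $l-as\ge0$ as $t\to s$. Hence $x\ge0$ throughout. By \eqref{eq:convex}, $q$ is strictly convex on $[0,T]$, and it is at most $\rho^2/2$ at both ends.
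\end{proof}

\subsection{Candidate Solutions Sliding along the $y$-axis}

In the lens, the direct play can cross the evader's line of travel. We replace it by a play that meets this line tangentially and slides along it. Such an arc is known as a focal arc \cite{Merz}.

Fix $Q$ with $\varphi>0$ and $\ell\le\nu\varphi$. For $0<t\le\varphi$ put $Y(t)=g(t)/t\ge0$ and $W(t)=-Y'(t)$. From $g''+g=-1$ we obtain
\begin{equation}\label{eq:W}
t^2(2W-1)=2x_0+2\int_0^t t'g(t')\,\dd t'>0,\qquad Y''+Y=\frac{2W-1}{t}.
\end{equation}
Consequently
\begin{equation}\label{eq:mono}
(Y^2+W^2)'=-\frac{2W(2W-1)}t<0,\qquad (Y^2+W)'=-(2W-1)\Big(Y+\frac1t\Big)<0 .
\end{equation}
At $t=\varphi$ we have $Y=0$ and $W=\ell/\varphi$. As $t\to0$, the sum $Y^2+W^2$ tends to $\infty$ if $x_0>0$, and to $y_0^2+1/4$ if $x_0=0$.

The plays are indexed by their initial horizontal speed $a\in[\ell/\varphi,\nu]$. Let $t_1\in(0,\varphi]$ solve
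\begin{equation}\label{eq:t1}
Y(t_1)^2+W(t_1)^2=a^2,
\end{equation}
and put $y_1=Y(t_1)$. If there is no solution, then $x_0=0$ and $a^2\ge y_0^2+1/4$, and we put $t_1=0$, $y_1=y_0$. In both cases let
\[
W_1=\sqrt{a^2-y_1^2}\ge\tfrac12,\qquad v_1=\sqrt{\nu^2-a^2},\qquad K=W_1+y_1^2-\nu^2=W_1(1-W_1)-v_1^2 .
\]
By \eqref{eq:mono}, $K$ is continuous and strictly increasing in $a$, and it is positive at $a=\nu$. Let $a_-$ be the least $a\in[\ell/\varphi,\nu]$ with $K\ge0$.

For $a\in[a_-,\nu]$ and $0\le\eta\le y_1$, put $k(\eta)=\sqrt{\nu^2-\eta^2}$. Let $\beta(\eta)$ be the unique solution of
\begin{equation}\label{eq:beta}
K\sin\beta=v_1(\cos\beta-k),\qquad 0\le\beta\le\arccos k .
\end{equation}
It is smooth in $\eta$, since $K\cos\beta+v_1\sin\beta>0$. At $\eta=y_1$ it satisfies $k\cos\beta=W_1$ and $k\sin\beta=v_1$. Write $\beta_0=\beta(0)$, and define
\begin{align}
H(a)&=t_1v_1+\int_0^{y_1}\frac{k\sin\beta}{1-k\cos\beta}\,\dd\eta+\frac{\rho\sin\beta_0}{1-\nu\cos\beta_0},\label{eq:H}\\
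T(a)&=t_1+\int_0^{y_1}\frac{\dd\eta}{1-k\cos\beta}+\frac{\rho\cos\beta_0}{1-\nu\cos\beta_0}.\label{eq:T}
\end{align}
The \emph{sliding play} with parameter $a$ starts at $(Q,H(a))$ and has three phases.
\begin{enumerate}
\item Until time $t_1$ the evader turns. The virtual pursuer has constant horizontal velocity $-y_1m(t_1)+W_1\tau(t_1)$ and descends at rate $v_1$. If $t_1>0$, it arrives at $x=g(t_1)-t_1y_1=0$ and $y=g'(t_1)+t_1W_1=y_1$.
\item The evader keeps turning. The virtual pursuer uses $w_x=-y$ and $w_y=k(y)\cos\beta(y)$, and descends at rate $v=k(y)\sin\beta(y)$. By \eqref{eq:rel}, $x=0$ and $\dot y=w_y-1<0$. This phase ends at the time $s$ when $y=0$.
\item The evader goes straight and the virtual pursuer keeps its velocity. At time $T=T(a)$ we have $y=-\rho\cos\beta_0$ and $h=\rho\sin\beta_0$.
\end{enumerate}
The velocity $w$ is continuous, $|w|=\nu$, and $A(T)+(\rho/\nu)w(T)=\gamma_s(T)$. If $a=\ell/\varphi$, the second phase is empty and $s=\varphi$. The play is then the direct play from its initial point, provided that this point is within range.

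\begin{lemma}[Sliding plays]\label{lem:slide}
The following hold for $a\in[a_-,\nu]$.
\begin{enumerate}
\item[(a)] $H$ is continuous and strictly decreasing, and $H(\nu)=0$.
\item[(b)] If $|(Q,H(a))|\le\rho$, then the play is safe and $K>0$.
\item[(c)] There is a continuous aim point $z(t)$ of height zero, with $R=|z-A|>0$, $z(T)=\gamma_s(T)$ and $R(T)=\rho$. In phases 1 and 3, $z$ is constant and $\dot R=-\nu$. In phase 2, $z$ and $R$ are smooth and
\begin{equation}\label{eq:aim}
\dot z=-\mu m,\qquad \dot R=-\nu+\mu b/R ,
\end{equation}
where $\mu\ge0$, and $b=-(z-\gamma_s)\cdot m$ is positive on $[t_1,s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Continuity is clear, and $v_1=\beta=0$ at $a=\nu$. As $a$ decreases, $v_1$ increases and $K$ decreases, so each $\beta(\eta)$ strictly increases. The function $\sin\beta/(1-k\cos\beta)$ is strictly increasing on $[0,\arccos k]$. Thus the change in $\beta$ strictly increases $H$. At the same time $t_1$ stays at zero or increases. By \eqref{eq:mono}, $\dd v_1/\dd t_1=W_1(2W_1-1)/(t_1v_1)$, while $\dd y_1/\dd t_1=-W_1$. The remaining contribution to $\dd H/\dd t_1$ is therefore
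\[
v_1+\frac{W_1(2W_1-1)}{v_1}-\frac{W_1v_1}{1-W_1}=\frac{(2W_1-1)K}{v_1(1-W_1)}\ge0 .
\]

(b) In phase 1, the function $x(t)/t=Y(t)+w\cdot m(t)$ vanishes at $t_1$ together with its derivative. By \eqref{eq:W} and $t_1<\pi$,
\[
\frac{x(t)}t=\int_t^{t_1}\sin(t'-t)\,\frac{2W(t')-1}{t'}\,\dd t'\ge0 .
\]
The conditions on $x$ and $y$ in the other phases hold by construction. On $[t_1,s]$ we have $\dot q=-y(1-w_y)-hv\le0$. By \eqref{eq:convex}, $q$ is strictly convex in phases 1 and 3. So $q$ is nonincreasing on $[0,s]$ and strictly convex on $[s,T]$, with $q(T)=\rho^2/2$. This proves safety. If $K=0$, then $\cos\beta_0=\nu$ and $\dot q(T)=\rho(\cos\beta_0-\nu)=0$. This would give $q(0)\ge q(s)>\rho^2/2$, contrary to the hypothesis.

(c) In phase 2 we have $w_y^2+v^2=k^2$ and $Kv=v_1(w_y-k^2)$, while $\frac{\dd}{\dd t}k^2=2y(1-w_y)$. Differentiating the two identities gives a linear system for $(\dot w_y,\dot v)$ with determinant $Kw_y+v_1v>0$. Its solution is
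\[
\dot w_y=y-\kappa w_y,\qquad \dot v=-\kappa v,\qquad\text{where }\kappa=\frac{y(2w_y-1)}{k^2}.
\]
Thus $\dot w_y\ge0$ whenever $w_y\le1/2$. Since $W_1\ge1/2$, it follows that $w_y\ge1/2$ throughout the phase. Using $\dot m=\tau$ and $\dot\tau=-m$, we find
\[
\dot w=-\kappa w-\frac{\nu^2(2w_y-1)}{k^2}\,m .
\]
Put $\kappa=0$ in phases 1 and 3, and solve $\dot L=\kappa L-1$ backward from $L(T)=\rho/\nu$. Then $L>0$. The point $z=A+Lw$ is constant in phases 1 and 3. In phase 2 it satisfies $\dot z=-\mu m$, with $\mu=L\nu^2(2w_y-1)/k^2\ge0$. Its height is therefore constant, and it is zero at time $T$. Finally $R=\nu L$, and $b=Ly$ in phase 2, which gives \eqref{eq:aim}.
\end{proof}

We can now select one play for each initial point.

\begin{definition}[The time $\Theta$]\label{def:theta}
Let $A=(Q,h)$ with $h\ge0$ and $|A|\le\rho$. If $Q\in\Lambda$ and $h<H(a_-)$, call $A$ a \emph{sliding point}. In that case select the sliding play with $H(a)=h$, and put $\Theta(A)=T(a)$. Otherwise select the direct play, and put $\Theta(A)=U(A)$.
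\end{definition}

\begin{lemma}\label{lem:cont}
The selected play is safe. Its duration $\Theta$ and the planar coordinates of its initial aim point depend continuously on $(x_0,y_0,h,\rho)$. The duration and aim point of the direct play are likewise continuous.
\end{lemma}

The proof is in Appendix~\ref{app:cont}.

\subsection{Evader Strategy along a Sliding Play}

The evader maintains a ball that contains no pursuer and steers toward its center. When $N\le d-1$, some side of the evader is always free of pursuers. The evader can then enlarge the ball by moving its center toward that side.

\begin{lemma}\label{lem:evader}
Let $N\le d-1$, and place a sliding play in a plane through the axis. Suppose that $|z(0)-P_i^0|\ge R(0)$ for all $i$. Then, for every $\varepsilon>0$, the evader can guarantee $\min_i|E(T)-P_i(T)|\ge\rho-\varepsilon$ using finitely many observations.
\end{lemma}

\begin{proof}
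The evader follows $\gamma_s$ until time $t_1$. All pursuers are then at distance at least $R(t_1)$ from $z(t_1)$. If $t_1=s$, it suffices to go straight. Otherwise fix $s'\in(t_1,s)$ and divide $[t_1,s']$ into steps of length $\delta$. Let $p=(z-\gamma_s)\cdot\tau$ along the play. At each grid time $t$ the evader holds a unit vector $n\perp e$ such that
\begin{equation}\label{eq:inv}
|E+p(t)e+b(t)n-P_i|\ge R(t)-\zeta\qquad\text{for all }i,
\end{equation}
where $\zeta\ge0$ is the accumulated error. At time $t_1$ this holds with $n=-m(t_1)$ and $\zeta=0$.

During a step the evader turns toward $n$ at the full rate, in the plane of $e$ and $n$, and $n$ rotates with it. Now let $E,e,n,P_i$ denote the values at time $t+\delta$. Put
\[
b_+=b(t+\delta),\qquad b_-=b_+-\mu(t)\delta,\qquad Z_-=E+p(t+\delta)e+b_-n .
\]
For small $\delta$ we have $0\le b_-\le b_+$, because $b$ is positive on $[t_1,s']$. By \eqref{eq:aim}, $Z_-$ is within $O(\delta^2)$ of the center used at time $t$. Hence
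\[
|Z_--P_i|\ge R(t)-\nu\delta-\zeta-O(\delta^2).
\]

Since $N-1<d-1$, some unit vector $n'\perp e$ is orthogonal to $P_1-E,\dots,P_{N-1}-E$. After a change of sign if necessary, $n'\cdot(P_i-E)\le0$ for all $i$. Choose $\sigma\ge0$ with $|b_-n+\sigma n'|=b_+$. The point $Z_+=Z_-+\sigma n'$ has the form required in \eqref{eq:inv}, with the new vector $(b_-n+\sigma n')/b_+$. Moreover,
\[
|Z_+-P_i|^2=|Z_--P_i|^2+b_+^2-b_-^2-2\sigma n'\cdot(P_i-E)\ge|Z_--P_i|^2+b_+^2-b_-^2 .
\]
By \eqref{eq:aim}, $(R(t)-\nu\delta)^2+b_+^2-b_-^2=R(t+\delta)^2+O(\delta^2)$. The map $r\mapsto(r^2+b_+^2-b_-^2)^{1/2}$ is increasing and $1$-Lipschitz for $r\ge0$. Thus \eqref{eq:inv} holds at time $t+\delta$ with $\zeta$ increased by $O(\delta^2)$. The constants depend only on the play, so $\zeta=O(\delta)$ at time $s'$.

From time $s'$ the evader goes straight. As $s'\to s$ we have $b(s')\to0$, $p(s')\to T-s$ and $R(s')\to\rho+\nu(T-s)$. The claim follows by taking $s'$ close to $s$ and then $\delta$ small.
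\end{proof}

\subsection{Value of the Game}

We now combine the strategies of the two sides.

\begin{theorem}\label{thm:main}
Consider Problem~\ref{prob}, so that $d\ge2$, $0\le\nu<1$ and all $N$ pursuers start within range. With $\Theta$ as in Definition~\ref{def:theta}, put
\[
\Theta^*=\max_{\lambda\in\Delta}\Theta(A_\lambda).
\]
The team has a strategy that guarantees $T_{\mathrm{esc}}\ge\Theta^*$, so $\Theta^*\le V\le\Vol$. Moreover, $V=\Theta^*$ in each of the following cases:
\begin{enumerate}
\item[(i)] $N\le d-1$;
\item[(ii)] the team is non-blocking and its convex hull misses $\Lambda$.
\end{enumerate}
In case (ii), $V=\Vol=\max_{\lambda\in\Delta}U(A_\lambda)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:cont}, the maximum is attained at some $\lambda$, and a safe play of duration $\Theta^*$ starts at $A_\lambda$. Let $\tilde A$ be given by Lemma~\ref{lem:track}, and let pursuer $i$ follow
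\begin{equation}\label{eq:strategy}
P_i(t)=F_i(\tilde A(t)).
\end{equation}
By Lemma~\ref{lem:fold} this strategy is admissible, and $\min_i|E-P_i|\le|E-\tilde A|\le\rho$ on $[0,\Theta^*]$.

For the upper bound, note that a team with $N\le d-1$ is non-blocking, by the choice of $n'$ in the proof of Lemma~\ref{lem:evader}. If the hull misses the forward ray, put $n_0=0$. Otherwise let $n_0\perp e_0$ be a unit vector with $n_0\cdot P_i^0\ge0$ for all $i$. For $\varepsilon>0$, consider the shifted pursuers $P_i+\varepsilon n_0$ with range $\rho'=\rho+2\varepsilon$. They start strictly within that range, and their hull misses the forward ray. A superscript $\varepsilon$ will mark quantities of this shifted game.

Let $z(\lambda)\in\R^d$ be the initial aim point of a play from $A^\varepsilon_\lambda$. We use the selected play in case (i) and the direct play in case (ii). The plane of the play varies continuously while $Q^\varepsilon_\lambda$ is off the axis. If $Q^\varepsilon_\lambda$ is on the axis, then $\varphi=0$ and the aim point is on the axis too. Lemma~\ref{lem:cont} therefore shows that $z(\lambda)$ is continuous.

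Assign to $\lambda$ the face of $\Delta$ supported on the shifted pursuers nearest to $z(\lambda)$. This correspondence has a closed graph and nonempty convex values, so it has a fixed point $\lambda$ by Kakutani's theorem \cite{Kakutani}. At this point \eqref{eq:id} gives
\begin{equation}\label{eq:empty}
\min_i|z(\lambda)-P_i^0-\varepsilon n_0|=|z(\lambda)-A_\lambda^\varepsilon| .
\end{equation}
Let $T$ be the duration of the corresponding play.

If the play is direct, the right-hand side of \eqref{eq:empty} equals $\rho'+\nu T$, and the evader can be at $z(\lambda)$ at time $T$. Hence $V\le\Vol\le T$. If it is a sliding play, then we are in case (i), and \eqref{eq:empty} is the hypothesis of Lemma~\ref{lem:evader}. The evader can then be farther than $\rho+\varepsilon$ from every shifted pursuer at time $T$. It is thus farther than $\rho$ from every actual pursuer, and again $V\le T$.

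We have shown that $V\le\max_\lambda\Theta^\varepsilon(A^\varepsilon_\lambda)$ in case (i), and that $\Vol\le\max_\lambda U^\varepsilon(A^\varepsilon_\lambda)$ in case (ii). Let $\varepsilon\to0$ and use Lemma~\ref{lem:cont}. In case (ii) no $Q_\lambda$ lies in $\Lambda$, so $U(A_\lambda)=\Theta(A_\lambda)$ for all $\lambda$. This completes the proof.
\end{proof}

\begin{corollary}[$d$ pursuers suffice]\label{cor:d}
In case (ii), $V$ is the largest of the values of the subteams with at most $d$ members. In the plane, the best pair therefore does as well as the whole team.
\end{corollary}

\begin{proof}
Take the fixed point $\lambda$ above, and write $z=z(\lambda)$ and $Q=Q^\varepsilon_\lambda$. The shifted pursuers in the support of $\lambda$ are all at distance $\rho'+\nu T$ from $z$. We have $z\ne Q$, since $h^\varepsilon_\lambda<\rho'$. Move $Q$ directly away from $z$, to the last point $Q'$ in the convex hull of these pursuers. This point lies in a face of dimension at most $d-1$. So $Q'=Q^\varepsilon_{\lambda'}$ for some $\lambda'$ supported on at most $d$ of them.

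The path $\gamma_\varphi$ belonging to $Q'$ is also at $z$ at time $T$. Indeed, if $T\ge\varphi$, the move leaves $\varphi$ unchanged. If $T<\varphi$, it increases $g(T)>0$, so $T<\varphi$ persists. By \eqref{eq:id}, $U^\varepsilon(A^\varepsilon_{\lambda'})\ge T\ge V$. Letting $\varepsilon\to0$ yields weights $\lambda''$ with at most $d$ nonzero entries and $\Theta(A_{\lambda''})\ge V$. By Theorem~\ref{thm:main}, the corresponding subteam guarantees $V$. No subteam can guarantee more.
\end{proof}

\begin{remark}\label{rem:speed}
If $|P_i^0|<\rho$ for all $i$, the values in Theorem~\ref{thm:main} also hold for pursuers of constant speed $\nu$. The proofs of Lemmas~\ref{lem:direct} and~\ref{lem:slide} then give $|A(t)-\gamma_s(t)|<\rho$ for $t<\Theta^*$, so a small tracking error is harmless on $[0,\Theta^*-\varepsilon]$. A pursuer of constant speed can reach, at time $(j+1)\delta$, the position that \eqref{eq:strategy} prescribes for time $j\delta$, using two straight segments per step. Its error is $O(\delta)$, and it needs no instantaneous information about the evader. The upper bounds are unaffected.
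\end{remark}

\section{Illustrative Analysis of the Solution}\label{sec:analysis}

\subsection{Two Pursuers}

In three or more dimensions, case (i) solves the two-pursuer game whenever both pursuers start within range. In the plane, two pursuers block only if they are on opposite sides of the axis and the segment between them crosses it ahead of the evader. By symmetry, these states make up one quarter of the volume of $\{|P_1^0|,|P_2^0|\le\rho\}$. For $\nu\le1/2$, case (ii) solves the other three quarters.

The gain from a second pursuer can be large. For $P^0_{1,2}=(\pm\rho,0)$, equal weights place the virtual pursuer at height $\rho$ directly above the evader. This gives $V\ge2\nu\rho/(1-\nu^2)$, and going straight shows that equality holds. For one pursuer at $(\rho,0)$ we have $\ell\ge\rho$ and $\varphi<\pi/2$. Its value is therefore less than $\pi/(2-2\nu)$, however large $\rho$ is.

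\subsection{Specialization to One Pursuer}

Let $d=2$, $N=1$ and $Q=P_1^0$, so that $h=0$. Outside $\Lambda$ the value is $U(Q,0)$. The direct plays with $U\le\varphi$ and with $U>\varphi$ are families (A) and (B) of \cite{BMS}. Inside $\Lambda$ the selected play has $a=\nu$ and $\beta=0$, so
\begin{equation}\label{eq:one}
V=t_1+\int_0^{y_1}\frac{\dd\eta}{1-\sqrt{\nu^2-\eta^2}}+\frac{\rho}{1-\nu}.
\end{equation}
Family (C) of \cite[Theorem 3]{BMS} consists instead of the direct plays from $\Lambda$. In these plays the pursuer is at distance $\nu\varphi-\ell$ ahead of the evader when the turn ends, and the duration is $(\rho+\varphi-\ell)/(1-\nu)$. The evader can guarantee this time without watching the pursuer. A single observation lets it do better.

\begin{lemma}[A feint]\label{lem:feint}
Let $0<s<T$. Suppose that all pursuers start in the plane of $\gamma_s$, at distance $\rho+\nu T$ from $\gamma_s(T)$. Suppose also that each satisfies either $(P_i^0-c(s))\cdot m(s)>0$, or $P_i^0=c(s)-\ell_i\tau(s)$ with $0\le\ell_i<\nu s$. Then $V<T$.
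\end{lemma}

The proof is in Appendix~\ref{app:feint}. Taking $s=\varphi$ shows that \eqref{eq:one} is strictly less than $(\rho+\varphi-\ell)/(1-\nu)$ at every point of $\Lambda$ within range.

\subsection{Blocking Teams}

For blocking teams, either bound in Theorem~\ref{thm:main} can be strict, already for two pursuers in the plane.

\begin{proposition}\label{prop:block}
Consider Problem~\ref{prob} with $d=N=2$.
\begin{enumerate}
\item[(a)] For every $\nu\in(0,1)$ and $\rho>0$ there is an initial state with $V<\Vol$.
\item[(b)] For $\nu=0$, $\rho=\sqrt8$ and $P^0_{1,2}=(\pm2,1)$, we have $V>\Theta^*$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:block}. By part (a), the condition $\nu\le1/2$ does not by itself justify replacing two pursuers by their reachable disks in the closed-loop game. By part (b), the non-blocking hypothesis cannot be dropped from case (ii).

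\section{Conclusion}\label{sec:conclusion}

A team of identical prying pedestrians, all starting within range, can imitate one pursuer in an extra dimension. This imitation is optimal when the team has fewer members than the dimension. It is also optimal for a non-blocking team of any size whose convex hull avoids the lens. The value for other teams remains open here, as do the cases of unequal pursuers and of pursuers that start out of range.

\appendix
\section{Auxiliary Results}

\subsection{Proof of Lemma~\ref{lem:cont}}\label{app:cont}

\emph{Safety.} By Lemmas~\ref{lem:direct} and~\ref{lem:slide}(b), only the case $Q\in\Lambda$, $h\ge H(a_-)$ remains. The point $(Q,H(a_-))$ is then within range. So $K>0$ at $a_-$, which forces $a_-=\ell/\varphi$. The direct play from this point thus has horizontal speed $\ell/\varphi$. Raising the height does not increase $U$, so it does not decrease the descent rate $\nu h/(\rho+\nu U)$. The direct play from $(Q,h)$ therefore has horizontal speed at most $\ell/\varphi$, and Lemma~\ref{lem:direct} applies.

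\emph{Continuity within each family.} The function \eqref{eq:res} depends continuously on the data, is uniformly strictly convex, and is nonpositive at $0$. Hence $U$ and $\gamma_\varphi(U)$ are continuous.

For sliding plays, $t_1$ is continuous in $(Q,a)$ by the strict monotonicity in \eqref{eq:mono}. So is $y_1$. The only case to check is that of positive values $t_1\to0$. There \eqref{eq:W} and $W(t_1)\le\nu$ give $x_0=O(t_1^2)$, so $Y(t_1)-y_0\to0$. It follows that $K$, $\beta$, $H$, $T$, $L$ and $z(0)$ are continuous in $(Q,a,\rho)$.

Let $A$ be a sliding point with parameter $a$, and take $a'\in(a_-,a)$. The inequalities $a'>\ell/\varphi$, $K(a')>0$ and $H(a')>h$ persist under small changes of the data. Sliding points thus form a relatively open set. On this set $a$ is continuous, by Lemma~\ref{lem:slide}(a).

\emph{Continuity between the families.} Let sliding points converge to a point $A=(Q,h)$ that is not sliding, with $\rho$ also allowed to vary. Pass to a subsequence along which $a$ and $T(a)$ converge. If $Q=0$, then $t_1\le\varphi\to0$, and $y_1\to0$ because $y_1\le|Q|+2t_1$ along the sequence. If $Q\ne0$, then $0<\ell\le\nu\varphi$, and the limit $a$ lies in $[a_-,\nu]$ and satisfies $H(a)=h$. As $A$ is not sliding, $a=a_-$, and $a_-=\ell/\varphi$ as above.

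In both cases $t_1\to\varphi$ and $y_1\to0$, so phase 2 shrinks to a point. By Lemma~\ref{lem:slide}(c), in which $\mu$ and $b$ stay bounded, the limit $T$ satisfies $z(0)\to\gamma_\varphi(T)$ and $|\gamma_\varphi(T)-A|=\rho+\nu T$. Also $T\ge\rho\nu>0$, since $\cos\beta_0\ge\nu$. Hence $T=U(A)$, and the limits are those of the direct play. \qed

\subsection{Proof of Lemma~\ref{lem:feint}}\label{app:feint}

The evader turns until time $s$ and observes the positions $P_i'=P_i(s)$. It can still reach $z_\delta=\gamma_{s+\delta}(T)$ at time $T$, for any $\delta\in[0,T-s]$. For a fixed point $P$,
\begin{equation}\label{eq:feint}
\frac{\dd}{\dd\delta}|z_\delta-P|^2=2(T-s-\delta)\,(P-c(s+\delta))\cdot m(s+\delta).
\end{equation}
Put $r'=\rho+\nu(T-s)$. We claim that $|z_\delta-P_i'|>r'$ for all $i$ and all small $\delta>0$.

For a pursuer of the first kind, \eqref{eq:feint} gives $|z_\delta-P_i^0|>\rho+\nu T$, which suffices. For one of the second kind, $|z_0-P_i'|\ge r'$, and only the case of equality needs attention. Equality forces $P_i'=c(s)+(\nu s-\ell_i)\tau(s)$. For $P=P_i'$ the inner product in \eqref{eq:feint} is then $(\nu s-\ell_i)\sin\delta+\cos\delta-1$, which is positive for small $\delta>0$. This proves the claim.

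The margin $\max_\delta\min_i|z_\delta-P_i'|-r'$ is thus positive and continuous on the compact set of possible observations. It has a positive minimum. By choosing the best $\delta$, the evader exceeds the range $\rho$ at time $T$ by at least this amount. Distances change at rate at most $2$, so $V<T$. \qed

\subsection{Proof of Proposition~\ref{prop:block}}\label{app:block}

(a) Put $T_0=\rho/(1-\nu)$. Fix $\alpha\in(0,\pi/2)$ with $\cos\alpha>\nu$ and $2T_0\sin(\alpha/2)<\rho$. For small $s>0$ let
\[
T=\frac{\rho+s}{1-\nu},\quad r=T-s=\rho+\nu T,\quad z=\gamma_s(T),\quad P_1^0=c(s),\quad P_2^0=z-r\tau(s+\alpha).
\]
Both pursuers are within range for small $s$, and Lemma~\ref{lem:feint} gives $V<T$. It remains to show that $\Vol\ge T$ for small $s$.

Suppose instead that, along a sequence $s\to0$, some evader path has $|E(t)-P_i^0|>\rho+\nu t$ for $i=1,2$ at a time $t\le T$. Then $t\ge|E(t)|>\rho+\nu t-s$, so $t$ and $|E(t)|$ both tend to $T_0$. By compactness the paths tend to the straight path, and so $E(t)-z\to0$. The heading turns by at most $t'$ in time $t'$. Hence, for every small $\psi\ge0$,
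\begin{equation}\label{eq:proj}
E(t)\cdot\tau(\psi)\le\sin\psi+t-\psi .
\end{equation}
Write $E(t)=z-p\tau(s)+\sigma m(s)$, where $p,\sigma\to0$. Taking $\psi=s$ in \eqref{eq:proj} gives $p\ge T-t\ge0$.

If $\sigma\ge0$, then for small $s$
\[
|E(t)-P_2^0|^2=r^2-2r(p\cos\alpha+\sigma\sin\alpha)+p^2+\sigma^2\le(r-\nu p)^2\le(\rho+\nu t)^2 ,
\]
a contradiction. Suppose then that $\sigma<0$. The map $(\psi,l)\mapsto c(\psi)+l\tau(\psi)$ is a local diffeomorphism near $(0,T_0)$, so $E(t)=c(\psi)+l\tau(\psi)$ with $(\psi,l)$ near $(0,T_0)$. Since $\sigma=\cos(\psi-s)-1-l\sin(\psi-s)$, we have $\psi>s$. Now \eqref{eq:proj} gives $l\le t-\psi$. Therefore
\[
|E(t)-P_1^0|\le\psi-s+l\le t-s\le\rho+\nu t,
\]
which is again a contradiction.

(b) Put $T_0=1+\pi/2$. Each $A_\lambda$ has coordinates $(x_0,1)$ and squared height $4-x_0^2$. For $t>T_0$,
\[
|\gamma_{\pi/2}(t)-A_\lambda|^2=(t-T_0+2+x_0)^2+4-x_0^2>8 .
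\]
The virtual pursuer is static, so Lemma~\ref{lem:track} gives $\Theta^*\le T_0$. Equal weights give $\Theta=T_0$. By the same lemma, every evader path stays within distance $2$ of $(0,1)$ up to time $T_0$.

Every point of this disk is at distance less than $\rho$ from some pursuer, except for $(0,3)$ and $(0,-1)$. Neither point can be reached by time $T_0$, because $T_0<3$ and $E(t)\cdot e_0\ge\sin t\ge0$ for $t\le\pi$. By compactness, $\min_i|E(t)-P_i^0|$ is bounded by a constant less than $\rho$, over all evader paths and all $t\le T_0$. Hence $V>T_0=\Theta^*$. \qed

\end{document}
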